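# Error Exponents of Functional Linear Discriminant Analysis for Gaussian Curves Observed at Random Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully observed curve can be classified without error when the class means differ in directions orthogonal to the within-class variation. We ask how fast the error vanishes when the curve is Gaussian and is recorded with Gaussian noise at $m$ independent times drawn from a positive continuous density. For continuous means and any continuous common covariance, a deterministic variational problem gives the logarithm of the Bayes error up to a factor $1+o(1)$ whenever that error tends to zero. The decay is exponential exactly when no difference of means is a limit *in measure* of combinations of the within-class eigenfunctions. Orthogonality is therefore not enough. We also find the slowest possible rates, and the exact rate and constant for detrended processes and means of integer Sobolev smoothness. Given accurate training estimates and separated centroids, imputed projections attain the optimal logarithmic rate. For two classes, trapezoidal projection on a continuous orthogonal direction does not.

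## 1 Introduction

Linear discriminant analysis (LDA) of curves has a feature that is absent for Gaussian vectors with a nonsingular covariance: its error can be zero. Delaigle and Hall (2012) drew attention to this, and Berrendero, Cuevas and Torrecilla (2018) explained it by the singularity of Gaussian measures. The sensible functional LDA (sFLDA) of Chen and Jiang (2016) exploits its most transparent form. It looks first for directions along which the class means differ and the curves within a class do not vary at all.

We need some notation to state our question. A curve in class $k\in\{1,\dots,c\}$ is $X_k=\mu_k+Z$ on $[0,1]$. The centered process $Z$ has covariance
$$\Gamma_W(t,t')=\sum_j\lambda_j\phi_j(t)\phi_j(t'),\qquad \lambda_j>0 .$$
Let $\mathcal S_W$ be the closed span of the $\phi_j$ in $\mathcal L_2$, which need not be all of $\mathcal L_2$. A new subject has an unknown label $\kappa$, with $P(\kappa=k)=\pi_k$. We observe random times $\mathbf T=(T_1,\dots,T_m)$ and
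$$Y_j=X_\kappa(T_j)+\xi_j,\qquad j=1,\dots,m. \tag{1.1}$$
Throughout, $Z$ and the errors $\xi_j\sim N(0,\sigma^2)$ are Gaussian, $\mu_k$ and $\Gamma_W$ are continuous, and the times are independent with a positive continuous density $g$ (Assumptions A.1–A.2).

Write $e_m(\mathbf T)$ for the Bayes error given the times, and $e_m=E\,e_m(\mathbf T)$. Thus $e_m$ is the smallest attainable proportion of mistakes in a population whose subjects each have their own visit times.

When all discriminant directions lie in $\mathcal S_W^\perp$, Chen and Jiang (2016, Theorem 4.4) show, without Gaussian assumptions, that classification becomes perfect as $m$ and the training sample grow. We ask *how fast $e_m$ tends to zero*. Projection on $\beta\in\mathcal S_W^\perp$ removes $Z$ and leaves only independent measurement errors, so one might expect exponential decay, governed by the $\mathcal L_2$ distance of the mean differences from $\mathcal S_W$.

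This expectation is correct for $e_m(\mathbf T)$ at a typical design, but not for $e_m$. We determine $\log e_m$ to first order whenever $e_m\to0$, with no condition on eigenvalue decay or spacing. The formula shows that exponential decay is decided by the closure of $\mathcal S_W$ under convergence in measure. In particular, the decay is never exponential if $\mathcal S_W^\perp$ has finite dimension.

Earlier work on discretely observed curves answers other questions. James and Hastie (2001) developed LDA for irregular designs. Carroll, Delaigle and Hall (2013) expanded the error of centroid and quadratic classifiers under the sampling scheme (1.1), in settings where it has a positive limit. Dai, Müller and Yao (2017) gave conditions for perfect classification and extended their analysis to dense noisy measurements. Wang, Shang, Cao and Liu (2021) found minimax rates for the excess risk on a regular grid when the Bayes risk does not vanish. We know of no earlier determination of the rate of a vanishing Bayes error in (1.1) for a general covariance.

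Several of our tools are borrowed.

- The main formula is a mean-field approximation, in the spirit of Chatterjee and Dembo (2016) and Augeri (2021). Our proof instead adapts the loss bound for gradient descent of Cesa-Bianchi, Long and Warmuth (1996). Combining such bounds with martingale inequalities is an idea found in Zhang (2005) and Rakhlin and Sridharan (2017).
- The facts on approximation in measure go back to Talalyan (1960), Goffman and Waterman (1960), and Price and Zink (1965). We reprove the versions needed.
- Balancing the probability of an empty region against an energy is the mechanism of Donsker and Varadhan (1975). Functions hidden in the gaps of a design are standard in quadrature theory; see Krieg and Sonnleitner (2020).

Section 2 presents a motivating example and the variational problem. Section 3 states the results on the Bayes error, and Section 4 compares two ways of computing the sFLDA projections. Examples are worked out in Section 5, and Section 6 concludes. The assumptions and proofs are in the appendices.

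## 2 Method

The inner product and norm of $\mathcal L_2$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|E|$ is the Lebesgue measure of a set $E$. The following example shows that inner products alone cannot answer our question.

**Example 2.1.** Let $c=2$, $g\equiv1$, $\lambda_j=1/j^2$ for $j\ge1$, and $\mu_2=0$.

- Case (a): $\phi_j(t)=\sqrt2\sin(2\pi jt)$ and $\mu_1(t)=\sqrt2\cos(2\pi t)$.
- Case (b): $\phi_j(t)=\sqrt2\cos(\pi jt)$ and $\mu_1(t)=1$.

Case (a) is the orthogonal case in Example 2.1 of Chen and Jiang (2016). The two cases have the same eigenvalues, and in both the mean difference is a unit vector orthogonal to $\mathcal S_W$. In both, $-m^{-1}\log e_m(\mathbf T)\to1/(8\sigma^2)$ in probability. Yet Section 5 shows that
$$-\log e_m\sim I_0\,m\ \text{ with }0<I_0<\log2\quad\text{in (a)},\qquad\quad -\log e_m\sim\Big(\frac{32}{9\pi^2}\Big)^{1/4}m^{3/4}\quad\text{in (b)}.$$
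Reducing $\sigma$ cannot raise the exponent above $\log 2$ in (a), and it does not change the leading term at all in (b).

### 2.1 A Variational Measure of Separation

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Gamma_W$. It consists of the functions $f=\sum_j a_j\phi_j$ with $\|f\|_{\mathcal H}^2=\sum_j a_j^2/\lambda_j<\infty$. Its elements are continuous, and it is dense in $\mathcal S_W$. Put $\mathcal D=\{\mu_k-\mu_{k'}:k\ne k'\}$.

Given $\mathbf T$, we face a multivariate LDA problem with covariance matrix
$$\Sigma=\{\Gamma_W(T_i,T_j)\}_{i,j}+\sigma^2\,\mathrm{Id}.$$
For a continuous function $\delta$, let $\boldsymbol\delta=(\delta(T_1),\dots,\delta(T_m))^\top$. The standard ridge regression identity gives
$$F_m(\delta):=\frac18\,\boldsymbol\delta^\top\Sigma^{-1}\boldsymbol\delta=\min_{f\in\mathcal H}\Big[\frac{\|f\|_{\mathcal H}^2}{8}+\sum_{j=1}^m\frac{\{\delta(T_j)-f(T_j)\}^2}{8\sigma^2}\Big], \tag{2.1}$$
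with the minimum attained at $\hat f=\sum_j(\Sigma^{-1}\boldsymbol\delta)_j\,\Gamma_W(\cdot,T_j)$.

Two equally likely classes with mean difference $\delta$ have conditional Bayes error $\Phi(-\sqrt{2F_m(\delta)})$, where $\Phi$ is the standard normal distribution function. The problem is therefore to evaluate $E\,e^{-F_m(\delta)}$. Define
$$\Psi(h)=-\log\int_0^1e^{-h(t)^2/(8\sigma^2)}g(t)\,dt,$$
$$V_m(\delta)=\inf_{f\in\mathcal H}\Big\{\frac{\|f\|_{\mathcal H}^2}{8}+m\Psi(\delta-f)\Big\},\qquad V_m^*=\min_{\delta\in\mathcal D}V_m(\delta). \tag{2.2}$$

Using a nonrandom $f$ in (2.1) shows that $E\,e^{-F_m(\delta)}\ge e^{-V_m(\delta)}$. Our main task is the converse: letting $f$ depend on the times gains only a negligible fraction of $V_m(\delta)$. An error term $o(m)$ would not suffice, because $V_m(\delta)$ is often itself $o(m)$.

### 2.2 Special Cases

If $\Gamma_W=0$, then $V_m(\delta)=m\Psi(\delta)$, and $\Psi(\delta)$ is the information number of Chernoff (1952) for one observation $(T_j,Y_j)$.

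If $\delta\in\mathcal H$, then $V_m(\delta)\le\|\delta\|_{\mathcal H}^2/8$ for all $m$. This is the case of equivalent Gaussian measures, in which classification is not perfect.

Between these cases, what matters is that $\Psi(h)$ is small whenever $h$ vanishes outside a small set, however large $h$ is on that set. For $0<q\le2$, let $\mathcal S_W^{(q)}$ be the closure of $\mathcal S_W$ in $\mathcal L_q$, and let $\mathcal S_W^{(0)}$ be its closure under convergence in measure. Then
$$\mathcal H\subseteq\mathcal S_W=\mathcal S_W^{(2)}\subseteq\mathcal S_W^{(1)}\subseteq\mathcal S_W^{(0)}.$$

## 3 Asymptotics

### 3.1 Asymptotic Properties of the Bayes Error

**Theorem 3.1.** *Assume A.1–A.2. For each $\varepsilon\in(0,1)$ there are constants $C$ and $m_0$, depending only on $\varepsilon$, $\Gamma_W$, $\sigma$ and $(\pi_k)$, such that*
$$C^{-1}e^{-(1+\varepsilon)V_m^*}\le e_m\le C\,e^{-(1-\varepsilon)V_m^*}\qquad\text{for all }m\ge m_0 .$$
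*Moreover, $V_m^*\to\infty$ if and only if $\mathcal D\cap\mathcal H=\emptyset$. In that case $-\log e_m\sim V_m^*$.*

The constants do not depend on the means or on $g$. The theorem covers both the orthogonal directions of sFLDA and the regime $\delta\in\mathcal S_W\setminus\mathcal H$ of Delaigle and Hall (2012).

### 3.2 Exponentially Fast Discrimination

Define
$$I_2(\delta)=\inf_{f\in\mathcal S_W}\int_0^1\frac{(\delta-f)^2}{8\sigma^2}\,g,\qquad I_0(\delta)=\inf_{f\in\mathcal S_W}\Psi(\delta-f).$$
Clearly $I_2(\delta)>0$ exactly when $\delta\notin\mathcal S_W$.

**Theorem 3.2.** *Under A.1–A.2,*
$$-\frac1m\log e_m(\mathbf T)\to\min_{\delta\in\mathcal D}I_2(\delta)\ \text{ in probability},\qquad -\frac1m\log e_m\to\min_{\delta\in\mathcal D}I_0(\delta).$$
*For continuous $\delta$, the following are equivalent.*

1. *$I_0(\delta)>0$.*
2. *$\delta\notin\mathcal S_W^{(0)}$.*
3. *There is $\eta>0$ such that, for every measurable $E$ with $|E|<\eta$, some $\beta\in\mathcal S_W^\perp$ vanishes on $E$ and has $\langle\beta,\delta\rangle\neq0$.*

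Condition 3 has a direct reading. One discriminant direction in $\mathcal S_W^\perp$ gives perfect classification. An exponential rate requires that such a direction remain available after any sufficiently small set of times is removed. A finite-dimensional supply of directions cannot meet this requirement.

**Corollary 3.1.** *Under A.1–A.2, if $\dim\mathcal S_W^\perp<\infty$, then $m^{-1}\log e_m\to0$, whatever the means are.*

### 3.3 The Slowest Possible Rates

**Theorem 3.3.** *Assume A.1–A.2 and let $0<q\le2$. If $\mathcal D\cap\mathcal S_W^{(q)}=\emptyset$, then*
$$\frac{-\log e_m}{m^{2/(2+q)}}\to\infty .$$
*This cannot be improved. For every positive sequence $a_m\to\infty$, there is a two-class model satisfying these hypotheses for which*
$$\liminf_{m\to\infty}\frac{-\log e_m}{a_m\,m^{2/(2+q)}}=0 .$$

For two classes, a discriminant direction $\beta\in\mathcal S_W^\perp$ thus guarantees $-\log e_m\gg m^{1/2}$, and in general nothing more. If $\beta$ is bounded, then $\delta\notin\mathcal S_W^{(1)}$ and the guarantee improves to $-\log e_m\gg m^{2/3}$.

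### 3.4 Cases where $\mathcal S_W^\perp$ Has Finite Dimension

These cases arise when each within-class fluctuation has had its average or a fitted trend removed. Let $\boldsymbol\rho=(\rho_1,\dots,\rho_d)^\top$ be a basis of $\mathcal S_W^\perp$, and let $\mathcal W^s$ be the $\mathcal L_2$ Sobolev space of integer order $s\ge1$. Assumption A.3 requires that $\boldsymbol\rho$ be continuous, that $\mathcal H=\mathcal W^s\cap\mathcal S_W$, and that $\|f\|_{\mathcal H}^2=\tau^{-2}\|f^{(s)}\|^2$ up to lower-order terms.

Put $\theta=(2s+1)/(2s+2)$ and
$$K(t)=\begin{cases}(2s)!\,(2s+1)!/(s!)^2,&0<t<1,\\ (2s+1)(s!)^2,&t\in\{0,1\},\end{cases}\qquad w(t)=(2s+2)\Big\{\frac{g(t)}{2s+1}\Big\}^{\theta}\Big\{\frac{K(t)}{8\tau^2}\Big\}^{1-\theta}.$$
For $\mathbf b\in\mathbb R^d$, define
$$Q(\mathbf b)=\inf\Big\{\sum_i w(t_i)\,|a_i|^{1/(s+1)}:\ \sum_i a_i\boldsymbol\rho(t_i)=\mathbf b\Big\}, \tag{3.1}$$
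where the infimum is over finite families of nodes $t_i\in[0,1]$ and weights $a_i\in\mathbb R$.

**Theorem 3.4.** *Assume A.1–A.3, and suppose that every $\delta\in\mathcal D$ lies in $\mathcal W^s\setminus\mathcal S_W$. Then*
$$\lim_{m\to\infty}\frac{-\log e_m}{m^{(2s+1)/(2s+2)}}=\min_{\delta\in\mathcal D}Q(\langle\boldsymbol\rho,\delta\rangle)\in(0,\infty).$$
*The limit does not depend on $\sigma$.*

The constraint in (3.1) says that the quadrature formula $\sum_ia_i\beta(t_i)$ equals $\langle\beta,\delta\rangle$ for all $\beta\in\mathcal S_W^\perp$. In the proof, each node carries a narrow spike of mass $a_i$, hidden in an unobserved interval with length of order $m^{-1/(2s+2)}$.

## 4 Imputation versus Direct Projection

The sFLDA projections of a new subject have to be computed from its $m$ observations. Chen and Jiang (2016, Section 5) do this by imputation.

Let $\hat\pi_k$, $\hat\mu_k$, $\hat\sigma^2$ and $\hat\Gamma_L(t,t')=\sum_{j\le L}\hat\lambda_j\hat\phi_j(t)\hat\phi_j(t')$ be estimates from an independent training sample, on which we condition. Let $\hat\Sigma$ be the resulting estimate of $\Sigma$, and let $\hat{\boldsymbol\mu}_k$ be the vector of values of $\hat\mu_k$ at $\mathbf T$. The class weights, normalized to sum to one, are
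$$\hat p_k\propto\hat\pi_k\,e^{-\gamma R_k},\qquad R_k=(\mathbf Y-\hat{\boldsymbol\mu}_k)^\top\hat\Sigma^{-1}(\mathbf Y-\hat{\boldsymbol\mu}_k).$$
Their pseudo-likelihood has $\gamma=1$, and the Gaussian likelihood has $\gamma=1/2$. We allow any fixed $\gamma>0$.

The first-stage sFLDA directions are orthogonal to $\hat\phi_1,\dots,\hat\phi_L$. On these directions the imputed projection reduces to $\sum_k\hat p_k\hat{\boldsymbol\nu}_k$, where $\hat{\boldsymbol\nu}_k$ is the projection of $\hat\mu_k$. Let $\hat e_m$ be the error of assigning the subject to the nearest of the centroids $\hat{\boldsymbol\nu}_k$.

**Theorem 4.1.** *Assume A.1–A.2, the training accuracy condition A.4, and $\mathcal D\cap\mathcal H=\emptyset$. Suppose that, for some fixed $\omega>0$ and all large $m$,*
$$\min_{k\ne k'}\|\hat{\boldsymbol\nu}_k-\hat{\boldsymbol\nu}_{k'}\|\ \ge\ 2\omega\max_{k,k'}\|\hat{\boldsymbol\nu}_k-\hat{\boldsymbol\nu}_{k'}\|\ >\ 0. \tag{4.1}$$
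*Then $-\log\hat e_m\sim V_m^*\sim-\log e_m$.*

For two classes, (4.1) only asks that the centroids differ.

When $m$ is large, it may seem harmless to replace imputation by numerical integration. Let $v_j$ be the length of the set of points of $[0,1]$ whose nearest observation time is $T_j$. These are the trapezoidal weights, with constant extension at the two ends. Let $\tilde e_m$ be the error of choosing the class whose centroid $\langle\beta,\mu_k\rangle$ is nearest to $\sum_jv_j\beta(T_j)Y_j$.

**Theorem 4.2.** *Assume A.1–A.2 and $c=2$. Let $\beta\in\mathcal S_W^\perp$ be continuous, with $\langle\beta,\mu_1-\mu_2\rangle\ne0$. Then $\tilde e_m\ge\exp(-Cm^{2/3})$ for some $C$ and all large $m$, and*
$$\log\tilde e_m/\log e_m\to0 .$$

So this direct projection misses the optimal order of the logarithmic error in every such model, even when $\beta$ and the means are known.

## 5 Examples

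**Example 2.1(a).** Here $\mathcal S_W$ consists of the functions with $f(1-t)=-f(t)$, while $\delta(1-t)=\delta(t)$. Pairing $t$ with $1-t$ gives
$$I_0(\delta)=-\log\int_0^1M(\delta(t))\,dt,\qquad M(x)=\max_u\tfrac12\big\{e^{-(x-u)^2/(8\sigma^2)}+e^{-(x+u)^2/(8\sigma^2)}\big\}.$$
Indeed, the maximum may be restricted to $|u|\le|x|$, and by uniform continuity it is approached uniformly in $t$ by step functions on $[0,1/2]$.

Taking $u=x$, and noting that one of $|x\pm u|$ is at least $|x|$, we get
$$\tfrac12<M(x)\le\tfrac12\big\{1+e^{-x^2/(8\sigma^2)}\big\}.$$
Hence $0<I_0<\log2$, and $I_0\to\log2$ as $\sigma\to0$.

**Example 2.1(b).** Here $\mathcal H=\{f\in\mathcal W^1:\int f=0\}$ and $\|f\|_{\mathcal H}=\|f'\|/\pi$. So A.3 holds with $s=d=1$, $\rho_1=1$ and $\tau=\pi$. The square root is subadditive, so one node at an endpoint is optimal in (3.1). This gives $Q(1)=w(0)=\{32/(9\pi^2)\}^{1/4}$.

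**Detrended processes.** Integrate Brownian motion $s-1$ times, and let $Z$ be the residual from the least squares fit of a polynomial of degree less than $d$, where $d\ge s$. Then $\mathcal H$ consists of the $f\in\mathcal W^s$ orthogonal to these polynomials, and
$$\|f\|_{\mathcal H}^2=\|f^{(s)}\|^2-\|\Pi f^{(s)}\|^2,$$
where $\Pi$ projects on the polynomials of degree less than $d-s$. To bound the last term, approximate an orthonormal basis of the range of $\Pi$ in $\mathcal L_2$ by smooth functions supported inside $(0,1)$, and integrate by parts. This verifies A.3 with $\tau=1$.

For linearly detrended Brownian motion and $g\equiv1$, we have $w(t)=\sqrt2\,w(0)$ for $0<t<1$. A weight $a$ at $t$ can be replaced by weights $a(1-t)$ at $0$ and $at$ at $1$. This does not raise the cost, since $\sqrt t+\sqrt{1-t}\le\sqrt2$. For two classes with $\delta\in\mathcal W^1\setminus\mathcal S_W$, it follows that
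$$-\log e_m\sim\Big(\frac{32}9\Big)^{1/4}\bigg\{\Big|\int_0^1(1-t)\delta(t)\,dt\Big|^{1/2}+\Big|\int_0^1t\,\delta(t)\,dt\Big|^{1/2}\bigg\}\,m^{3/4}.$$

**A sparse spectrum.** Exponential decay can fail even when $\mathcal S_W^\perp$ is very large. Kozma and Olevskiĭ (2001, Theorem 1) prove the following. For any positive $\varepsilon_j\to0$, there is a symmetric set of integers, whose positive elements satisfy $n_{j+1}/n_j>1+\varepsilon_j$, such that every finite measurable function is the almost everywhere sum of a trigonometric series with frequencies in that set.

Let the $\phi_j$ be the corresponding sines and cosines, with summable positive eigenvalues. Then $\mathcal S_W^{(0)}$ contains every continuous function. By Theorem 3.2, no choice of means gives exponential decay.

## 6 Conclusions

For Gaussian curves observed with Gaussian noise at random times, a vanishing Bayes error satisfies $-\log e_m\sim V_m^*$. The $\mathcal L_2$ geometry behind sFLDA gives the exponent for a typical subject. The population error can be dominated by rare subjects whose observation times leave part of the interval uncovered, and convergence in measure decides whether it decays exponentially. Under the conditions of Section 4, imputation attains the optimal logarithmic rate and trapezoidal projection does not.

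Our results concern large $m$ and the logarithmic scale. Assumption A.4 is sufficient for Theorem 4.1, but we have not determined the smallest adequate training sample. Unequal covariances and non-Gaussian curves are not covered.

## Appendix A: Assumptions

- **A.1** $Z$ is a measurable centered Gaussian process with continuous covariance $\Gamma_W$. The means $\mu_k$ are continuous, $c\ge2$, and all $\pi_k>0$.
- **A.2** The $\xi_j$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The $T_j$ are i.i.d. with a continuous, strictly positive density $g$ on $[0,1]$. The label, $Z$, the errors and the times are independent.
- **A.3** $\mathcal S_W^\perp$ has a finite basis $\boldsymbol\rho$ of continuous functions, and $\mathcal H=\{f\in\mathcal W^s:\langle\boldsymbol\rho,f\rangle=0\}$ for an integer $s\ge1$. There is $\tau>0$ such that, for each $\eta>0$ and some $C_\eta$,
$$\big|\tau^2\|f\|_{\mathcal H}^2-\|f^{(s)}\|^2\big|\le\eta\|f^{(s)}\|^2+C_\eta\|f\|^2\qquad\text{for all }f\in\mathcal H .$$
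- **A.4** The training estimates may depend on $m$. The $\hat\pi_k$ are probabilities bounded away from zero, and
$$\hat\sigma^2\to\sigma^2,\qquad m\max_k\|\hat\mu_k-\mu_k\|_\infty^2\to0,\qquad m\|\hat\Gamma_L-\Gamma_W\|_\infty\to0 .$$

Suppose that $\pi_k$, $\sigma^2$, $\mu_k$ and each eigencomponent are estimated consistently, in the uniform norm for functions; Li and Hsing (2010) give conditions for this. By Mercer's theorem and the Borel–Cantelli lemma, A.4 then holds almost surely if, for each $m$, first $L$ and then the training sample size are chosen large enough. When $\Gamma_W$ has infinite rank, A.4 requires $L\to\infty$.

## Appendix B: Proofs for Section 3

Write $\Gamma_t=\Gamma_W(\cdot,t)$, so that $f(t)=\langle f,\Gamma_t\rangle_{\mathcal H}$. Let $G_m(f)$ denote the expression minimized in (2.2), and put $\psi(u)=1-e^{-u^2/(8\sigma^2)}$. For every $M>0$,
$$\Psi(h)\ge\int\psi(h)\,g\ \ge\ \psi(M)\,(\min g)\,\big|\{|h|>M\}\big|. \tag{B.1}$$
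By bounded convergence, $\Psi$ is continuous under convergence in measure. Together with (B.1), this shows that $\Psi(h_n)\to0$ if and only if $h_n\to0$ in measure.

### B.1 Two Lemmas

**Lemma B.1.** *For $\varepsilon\in(0,1)$ there are $C$ and $m_0$, depending only on $\varepsilon$, $\Gamma_W$ and $\sigma$, such that for all continuous $\delta$ and all $m\ge m_0$,*
$$e^{-V_m(\delta)}\le E\,e^{-F_m(\delta)}\le C\,e^{-(1-\varepsilon)V_m(\delta)}.$$

*Proof.* Write $F=F_m(\delta)$, $V=V_m(\delta)$ and
$$\Lambda(f,t)=\frac{\|f\|_{\mathcal H}^2}{8m}+\frac{\{\delta(t)-f(t)\}^2}{8\sigma^2}.$$
Then $F=\sum_j\Lambda(\hat f,T_j)=\min_f\sum_j\Lambda(f,T_j)$ and $\|\hat f\|_{\mathcal H}^2\le8F$. For every fixed $f\in\mathcal H$,
$$E\,e^{-\Lambda(f,T_j)}=e^{-G_m(f)/m}\le e^{-V/m}. \tag{B.2}$$
The equality in (B.2) gives the lower bound. For the upper bound, we replace $\hat f$ by a sequence $f_j$ in which $f_j$ depends only on $T_1,\dots,T_{j-1}$.

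*Step 1: choice of step sizes.* Put $\eta=\varepsilon/7$ and take $m\ge\eta^{-2}$. Let $P$ be the orthogonal projection of $\mathcal H$ on the span of $\phi_1,\dots,\phi_N$. Mercer's series converges uniformly, so we can fix $N$ such that
$$\sup_t\|(\mathrm{Id}-P)\Gamma_t\|_{\mathcal H}^2=\sup_t\sum_{j>N}\lambda_j\phi_j(t)^2\le\eta^2\sigma^2/2 .$$
Fix $\alpha\in(0,1]$ with $\alpha\sup_t\Gamma_W(t,t)\le\eta\sigma^2/2$, and set
$$A=\alpha P+\eta^{-1}(\mathrm{Id}-P).$$
Then $\|A\|\le\eta m$ and $\|A^{1/2}\Gamma_t\|_{\mathcal H}^2\le\eta\sigma^2$. The gradient of $\Lambda$ in $f$ is
$$\nabla\Lambda(f,t)=\frac14\Big[\frac fm-\frac{\delta(t)-f(t)}{\sigma^2}\,\Gamma_t\Big].$$
Therefore
$$\|A^{1/2}\nabla\Lambda(f,t)\|_{\mathcal H}^2\le\frac\eta{16}\Big\{\frac{\|f\|_{\mathcal H}}{\sqrt m}+\frac{|\delta(t)-f(t)|}\sigma\Big\}^2\le\eta\,\Lambda(f,t). \tag{B.3}$$

*Step 2: a martingale bound.* For a nonrandom $z\in P\mathcal H$, define
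$$f_1=z,\qquad f_{j+1}=f_j-A\nabla\Lambda(f_j,T_j),\qquad S_z=\sum_{j=1}^m\Lambda(f_j,T_j).$$
Since $f_j$ is a function of $T_1,\dots,T_{j-1}$, successive conditioning and (B.2) give
$$E\,e^{-S_z}\le e^{-V}. \tag{B.4}$$

*Step 3: a bound valid for every design.* Put $\|u\|_*^2=\langle u,A^{-1}u\rangle_{\mathcal H}$. Expanding the square, and using (B.3) and the convexity of $\Lambda$ in $f$, we find
$$\|f_{j+1}-\hat f\|_*^2\le\|f_j-\hat f\|_*^2-2\{\Lambda(f_j,T_j)-\Lambda(\hat f,T_j)\}+\eta\Lambda(f_j,T_j).$$
Summing over $j$ gives
$$(2-\eta)S_z\le2F+\|z-\hat f\|_*^2\le2F+\alpha^{-1}\|z-P\hat f\|_{\mathcal H}^2+8\eta F .$$
Since $\eta\le1/2$, it follows that
$$S_z\le(1+6\eta)F+1\qquad\text{whenever }\|z-P\hat f\|_{\mathcal H}^2\le\alpha. \tag{B.5}$$

*Step 4: a finite set of starting points.* Let $\mathcal N$ be a nonrandom $\sqrt\alpha$-net of the ball of radius $\sqrt{8V}$ in $P\mathcal H$, with at most $(1+2\sqrt{8V/\alpha})^N$ elements. On the event $\{F\le V\}$, the point $P\hat f$ lies in this ball, so (B.5) holds for some $z\in\mathcal N$. Thus, for every design,
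$$e^{-F}\le e^{-V}+e^{1+6\eta V}\sum_{z\in\mathcal N}e^{-S_z}.$$
Taking expectations and using (B.4),
$$E\,e^{-F}\le e^{-V}+\big(1+2\sqrt{8V/\alpha}\big)^Ne^{1-(1-6\eta)V}\le C\,e^{-(1-7\eta)V},$$
where $C$ depends only on $N$, $\alpha$ and $\eta$. ∎

**Lemma B.2.** *Suppose that $(f_n)$ is bounded in $\mathcal H$ and converges in measure to a continuous function $u$. Then $u\in\mathcal H$ and $\|f_n-u\|_\infty\to0$.*

*Proof.* Every subsequence has a further subsequence that converges weakly in $\mathcal H$, and hence pointwise, to some $f\in\mathcal H$. The bound $|f_n(t)-f_n(t')|\le\|f_n\|_{\mathcal H}\|\Gamma_t-\Gamma_{t'}\|_{\mathcal H}$ gives equicontinuity, so this convergence is uniform. Then $f=u$ almost everywhere, and therefore everywhere. ∎

### B.2 Proof of Theorem 3.1

Given $\mathbf T$, the errors of any rule under two classes with mean difference $\delta$ sum to at least $2\Phi(-\sqrt{2F_m(\delta)})$. In the other direction, apply a union bound to the maximum likelihood rule. For $x\ge0$ we have $C^{-1}e^{-(1+\varepsilon)x^2/2}\le\Phi(-x)\le e^{-x^2/2}$, with $C$ depending on $\varepsilon$. Hence
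$$C^{-1}\max_{\delta\in\mathcal D}e^{-(1+\varepsilon)F_m(\delta)}\le e_m(\mathbf T)\le\sum_{k\ne k'}e^{-F_m(\mu_k-\mu_{k'})}, \tag{B.6}$$
where $C$ now also depends on $\min_k\pi_k$. Take expectations and apply Lemma B.1. On the left, first use Jensen's inequality $E\,e^{-(1+\varepsilon)F}\ge(E\,e^{-F})^{1+\varepsilon}$. This proves the two bounds.

The sequence $V_m(\delta)$ is nondecreasing in $m$, and it is bounded if $\delta\in\mathcal H$. Conversely, suppose it is bounded, and choose $f_m$ with $G_m(f_m)=O(1)$. Then $(f_m)$ is bounded in $\mathcal H$ and tends to $\delta$ in measure. Lemma B.2 gives $\delta\in\mathcal H$. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.1

*The unconditional limit.* By (2.2), $V_m(\delta)/m$ decreases to $\inf_{f\in\mathcal H}\Psi(\delta-f)$. This equals $I_0(\delta)$, because $\mathcal H$ is dense in $\mathcal S_W$ and $\Psi$ is continuous. Now apply Theorem 3.1.

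*The conditional limit.* By (B.6), it suffices to show that $F_m(\delta)/m\to I_2(\delta)$ in probability. The upper bound follows from (2.1) and the law of large numbers, applied with a fixed $f\in\mathcal H$.

For the lower bound, fix $a>0$ and put $\delta_m=(a/m)^{1/2}\delta$. Taking $f=0$ shows that $V_m(\delta_m)$ is bounded. Let $f_m$ come within $1/m$ of the infimum defining $V_m(\delta_m)$, and put $h_m=\delta_m-f_m$. Then $(f_m)$ is bounded in $\mathcal H$ and tends to zero in measure. So $\|h_m\|_\infty\to0$ by Lemma B.2, and (B.1) gives
$$V_m(\delta_m)+\frac1m\ge m\int\psi(h_m)\,g\ge\{1-o(1)\}\,m\int\frac{h_m^2}{8\sigma^2}\,g\ge\{1-o(1)\}\,aI_2(\delta).$$
We have $F_m(\delta_m)=aF_m(\delta)/m$, and the constants in Lemma B.1 do not depend on $\delta_m$. Markov's inequality therefore yields
$$\limsup_{m\to\infty}P\{F_m(\delta)\le mx\}\le C\exp\big[a\{x-(1-\varepsilon)I_2(\delta)\}\big].$$
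For $x<I_2(\delta)$, choose $\varepsilon$ so that the exponent is negative, and let $a\to\infty$.

*The equivalences.* Statements 1 and 2 are equivalent by the remark after (B.1).

Suppose that 2 fails, so that some $f_n\in\mathcal S_W$ tend to $\delta$ almost everywhere. For any $\eta>0$, Egorov's theorem gives a set $E$ with $|E|<\eta$ off which the convergence is uniform. Every $\beta\in\mathcal S_W^\perp$ vanishing on $E$ satisfies $\langle\beta,\delta\rangle=\int_{E^c}\beta(\delta-f_n)\to0$. So 3 fails.

Suppose that 3 fails. For each $\eta>0$ there is then a set $E$ with $|E|<\eta$ such that every element of $\mathcal L_2(E^c)$ orthogonal to the restrictions of $\mathcal S_W$ is orthogonal to $\delta$. Hence some $f\in\mathcal S_W$ has $\int_{E^c}(\delta-f)^2<\eta$. Letting $\eta\to0$ shows that 2 fails.

*The corollary.* Let $\dim\mathcal S_W^\perp=d<\infty$, fix $\eta>0$, and start from $E=\emptyset$. If a nonzero $\beta\in\mathcal S_W^\perp$ vanishes on $E$, add to $E$ a set of positive measure less than $\eta/(d+1)$ on which $\beta\ne0$. Each step lowers the dimension of the subspace vanishing on $E$. After at most $d$ steps this subspace is $\{0\}$, and $|E|<\eta$. Thus 3 fails for every $\delta$. ∎

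### B.4 Proof of Theorem 3.3

Put $r=2/(2+q)<1$. By Theorem 3.1, it suffices to prove both assertions for $V_m(\delta)$.

Suppose that $G_m(f_m)=O(m^r)$ along a subsequence, and put $h_m=\delta-f_m$. By (B.1), $h_m\to0$ in measure and $|\{|h_m|>1\}|=O(m^{r-1})$. The functions $m^{-r/2}f_m$ are bounded in $\mathcal H$ and tend to zero in measure. Lemma B.2 gives $\|h_m\|_\infty=o(m^{r/2})$. Since $r-1+qr/2=0$,
$$\int|h_m|^q\le\int\min(1,|h_m|^q)+O(m^{r-1})\,o(m^{qr/2})\to0 .$$
So $\delta\in\mathcal S_W^{(q)}$. This proves the first assertion.

For the second, take $g\equiv1$ and $\delta\equiv1$. Choose increasing integers $m_j$ with $a_{m_j}\ge j^7$ and $\ell_j:=m_j^{r-1}\le2^{-j-1}$. Take disjoint intervals $E_j\subset[0,1]$ of lengths $\ell_j$. Let $u_j$ be the tent function on $E_j$ of height $H_j=j^2\ell_j^{-1/q}$, so that $\int u_j^q=j^{2q}/(q+1)$. Put $f_j=1-u_j$ and
$$\Gamma_W(t,t')=\sum_j(jH_j)^{-2}f_j(t)f_j(t').$$
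The series converges uniformly because $\|f_j\|_\infty\le H_j$. The $f_j$ span a dense subspace of $\mathcal H$, and $\|f_j\|_{\mathcal H}\le jH_j$.

We check that $1\notin\mathcal S_W^{(q)}$. Otherwise, along a sequence of finite linear combinations,
$$1-\sum_jb_jf_j=\Big(1-\sum_jb_j\Big)+\sum_jb_ju_j\to0\quad\text{in }\mathcal L_q .$$
Restricting to the complement of $\bigcup_jE_j$, which has measure at least $1/2$, gives $\sum_jb_j\to1$. It follows that $\sum_j|b_j|^qj^{2q}\to0$, so $\sup_jj^2|b_j|\to0$. Then $\sum_j|b_j|\to0$, a contradiction.

Finally,
$$V_{m_j}(1)\le G_{m_j}(f_j)\le\tfrac18j^6\ell_j^{-2/q}-m_j\log(1-\ell_j)\le(j^6/8+2)\,m_j^r=o(a_{m_j}m_j^r).\qquad∎$$

### B.5 Proof of Theorem 3.4

Fix $\delta\in\mathcal W^s\setminus\mathcal S_W$ and put $\mathbf b=\langle\boldsymbol\rho,\delta\rangle\ne0$. By Theorem 3.1, it suffices to prove that $m^{-\theta}V_m(\delta)\to Q(\mathbf b)\in(0,\infty)$.

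*Step 1: preliminaries.* The function $Q$ is subadditive. The vectors $\boldsymbol\rho(t)$ are bounded and span $\mathbb R^d$, and $w$ is bounded above and away from zero. Since $x\mapsto x^{1/(s+1)}$ is subadditive, we get
$$C^{-1}\|\mathbf b'\|^{1/(s+1)}\le Q(\mathbf b')\le C\|\mathbf b'\|^{1/(s+1)}\qquad\text{for all }\mathbf b'\in\mathbb R^d.$$
Hence $Q$ is finite and continuous, and $Q(\mathbf b)>0$.

Put $\ell=m^{\theta-1}$, so that $m^\theta=m\ell=\ell^{-(2s+1)}$. Elementary calculus gives
$$\inf_{x>0}\Big\{\frac{K(t)a^2}{8\tau^2x^{2s+1}}+m\,g(t)\,x\Big\}=m^\theta w(t)|a|^{1/(s+1)}. \tag{B.7}$$

As $f$ ranges over $\mathcal H$, the residual $h=\delta-f$ ranges over the elements of $\mathcal W^s$ with $\langle\boldsymbol\rho,h\rangle=\mathbf b$. Consider a sequence for which $\|h\|^2=o(m^\theta)$ and one of $\|f\|_{\mathcal H}^2$ and $\|h^{(s)}\|^2$ is $O(m^\theta)$. By A.3, both are then $O(m^\theta)$, and
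$$\|f\|_{\mathcal H}^2=\tau^{-2}\|h^{(s)}\|^2+o(m^\theta). \tag{B.8}$$

*Step 2: a single interval.* Let $J\subset[0,1]$ be a closed interval of length $x<1$. If $J$ contains $0$ or $1$, call that point its *anchor*. Otherwise, any point of $J$ may serve as the anchor. An endpoint of $J$ is *inner* if it lies in $(0,1)$. Let $t$ be the anchor, and write $\|\cdot\|_J$ for the norm of $\mathcal L_2(J)$. We claim that, for $h\in\mathcal W^s$,
$$\Big|\int_Jh\Big|\le\frac{x^{s+1/2}}{K(t)^{1/2}}\,\|h^{(s)}\|_J+C_sU_J,\qquad U_J=\sum_{y\text{ inner}}\ \sum_{j<s}x^{j+1}|h^{(j)}(y)|. \tag{B.9}$$

To see this, choose a polynomial $p$ of degree $s$ with $p^{(s)}=1$. If $t\in\{0,1\}$, take $p(y)=(y-t)^s/s!$. Otherwise take the appropriate multiple of the Legendre polynomial on $J$. In both cases $\|p\|_J^2=x^{2s+1}/K(t)$. Integration by parts gives
$$\int_Jh=\sum_{j<s}(-1)^j\big[h^{(j)}p^{(s-1-j)}\big]_{\partial J}+(-1)^s\int_Jh^{(s)}p .$$
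The boundary terms vanish at an endpoint that is not inner, and $|p^{(s-1-j)}|\le C_sx^{j+1}$ on $J$. The Cauchy–Schwarz inequality proves (B.9).

There is also a nonnegative $u_J\in\mathcal W^s$, supported on $J$, with
$$\int u_J=1,\qquad\|u_J^{(s)}\|^2=K(t)\,x^{-(2s+1)},\qquad\|u_J\|^2\le C_s/x. \tag{B.10}$$
For $J=[y_0,y_1]\subset(0,1)$, take $u_J(y)\propto(y-y_0)^s(y_1-y)^s$ on $J$. For $J=[0,x]$, take $u_J(y)\propto\int_y^x(z-y)^{s-1}z^s\,dz$ on $J$, and reflect this for $J=[1-x,1]$. In each case the boundary terms vanish and $u_J^{(s)}\propto p$ on $J$. So Cauchy–Schwarz is an equality, which gives the middle identity. The last bound follows by scaling.

*Step 3: upper bound.* Take a representation $\mathbf b=\sum_ia_i\boldsymbol\rho(t_i)$. Merging equal nodes does not raise its cost, so we may assume that the $t_i$ are distinct. By adding nodes of zero weight, we may also assume that the $\boldsymbol\rho(t_i)$ span $\mathbb R^d$.

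Fix numbers $x_i>0$, and let $J_i$ have anchor $t_i$ and length $x_i\ell$. These intervals are disjoint for large $m$, and $\langle\boldsymbol\rho,u_{J_i}\rangle\to\boldsymbol\rho(t_i)$. Hence there are $a_{i,m}\to a_i$ such that $h=\sum_ia_{i,m}u_{J_i}$ satisfies $\langle\boldsymbol\rho,h\rangle=\mathbf b$.

We have $\|h\|^2=O(1/\ell)=o(m^\theta)$ and $\Psi(h)\le-\log\big(1-\sum_i\int_{J_i}g\big)$. By (B.8) and (B.10),
$$\limsup_{m\to\infty}m^{-\theta}V_m(\delta)\le\sum_i\Big\{\frac{K(t_i)a_i^2}{8\tau^2x_i^{2s+1}}+g(t_i)x_i\Big\}.$$
Take the infimum over the $x_i$, using (B.7) with $m=1$, and then over the representation. This bounds the upper limit by $Q(\mathbf b)$.

*Step 4: locating the mass of a near minimizer.* Choose $f$ with $G_m(f)\le V_m(\delta)+1=O(m^\theta)$, and put $h=\delta-f$. Fix $M>0$ and $\gamma,\eta\in(0,1)$. Below, $C$ may depend on $M$ and $\gamma$, but not on $\eta$ or $m$. The terms $o(1)$ refer to $m\to\infty$ with all three parameters fixed.

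By (B.1), $h\to0$ in measure, and $E=\{|h|>M\}$ satisfies $|E|\le C\ell$. The reproducing property gives $\|h\|_\infty^2=O(m^\theta)$. Hence $\|h\|^2\le M^2+C\ell m^\theta=o(m^\theta)$. So (B.8) applies, and
$$\|h^{(s)}\|\le C\ell^{-s-1/2}.$$

Divide $[0,1]$ into $\lceil1/(\eta\ell)\rceil$ closed cells of equal length $\Delta\sim\eta\ell$. Call a cell $B$ *heavy* if $|B\cap E|>(1-\gamma)\Delta$, and *light* otherwise. On a light cell,
$$\sup_B|h^{(j)}|\le C\Delta^{-j}\big(1+\Delta^{s-1/2}\|h^{(s)}\|_B\big),\qquad 0\le j<s. \tag{B.11}$$
Indeed, $B\setminus E$ has measure at least $\gamma\Delta$, so it contains $s$ points at mutual distances at least $\gamma\Delta/(2s)$. Let $p_B$ be the Taylor polynomial of $h$ of degree $s-1$ at an endpoint of $B$. Then $|(h-p_B)^{(j)}|\le\Delta^{s-j-1/2}\|h^{(s)}\|_B$ on $B$. In particular, $|p_B|\le M+\Delta^{s-1/2}\|h^{(s)}\|_B$ at the $s$ points. Lagrange interpolation bounds the derivatives of $p_B$, and (B.11) follows.

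We have $\int_{E^c}|h|\to0$ by bounded convergence, and $\sum_B|B\cap E|^2\le\Delta|E|$. So (B.11) and Cauchy–Schwarz give
$$\sum_{B\text{ light}}\int_B|h|\le o(1)+C|E|+C\Delta^{s}|E|^{1/2}\|h^{(s)}\|\le o(1)+C\eta^s. \tag{B.12}$$

Let $J_i$ be the maximal runs of heavy cells, with lengths $x_i\ge\Delta$ and anchors $t_i$. Then $\sum_ix_i\le|E|/(1-\gamma)\le C\ell$. Every inner endpoint of a run belongs to a light cell. Applying (B.11) there, and using $x_i^{j+1}\Delta^{-j}\le x_i^s\Delta^{1-s}$ for $j<s$, we obtain
$$\sum_iU_{J_i}\le C\sum_ix_i^s\big(\Delta^{1-s}+\Delta^{1/2}\|h^{(s)}\|\big)\le o(1)+C\eta^{1/2}. \tag{B.13}$$
Taylor expansion from an inner endpoint also gives
$$\sum_i\int_{J_i}|h|\le\sum_i\big(U_{J_i}+x_i^{s+1/2}\|h^{(s)}\|\big)=O(1). \tag{B.14}$$

*Step 5: lower bound.* Let $a_i$ be the number nearest to $\int_{J_i}h$ among those satisfying
$$|a_i|\le K(t_i)^{-1/2}x_i^{s+1/2}\|h^{(s)}\|_{J_i}. \tag{B.15}$$
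By (B.9), $|a_i-\int_{J_i}h|\le C_sU_{J_i}$. Put $\mathbf b'=\sum_ia_i\boldsymbol\rho(t_i)$. Since $\langle\boldsymbol\rho,h\rangle=\mathbf b$ and $\boldsymbol\rho$ is uniformly continuous, (B.12)–(B.14) imply
$$\|\mathbf b'-\mathbf b\|\le o(1)+C\eta^{1/2}.$$

Put $\chi=(1-\gamma)\psi(M)<1$. By (B.1), the definition of heavy cells and the continuity of $g$,
$$m\Psi(h)\ge\chi\,m\sum_ig(t_i)x_i-o(m^\theta).$$
Combining this with (B.8), (B.15) and (B.7) gives
$$G_m(f)\ge\chi\sum_i\Big\{\frac{K(t_i)a_i^2}{8\tau^2x_i^{2s+1}}+m\,g(t_i)x_i\Big\}-o(m^\theta)\ge\chi\,m^\theta Q(\mathbf b')-o(m^\theta).$$
Let $m\to\infty$ and then $\eta\to0$, using the continuity of $Q$. Finally let $\gamma\to0$ and $M\to\infty$. This proves $\liminf m^{-\theta}V_m(\delta)\ge Q(\mathbf b)$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Since $\hat e_m\ge e_m$, only an upper bound is needed. Suppose that the true class is $k$. If $\hat p_k>1-\omega$, then by (4.1) the distance from the imputed projection to $\hat{\boldsymbol\nu}_k$ is less than half the smallest distance between centroids. The decision is then correct.

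An error thus implies $\hat p_{k'}\ge\omega/c\ge(\omega/c)\hat p_k$ for some $k'\ne k$. Hence $R_{k'}-R_k\le C_0$ for a constant $C_0$.

We have $\Sigma\succeq\sigma^2\mathrm{Id}$ and
$$\|\hat\Sigma-\Sigma\|_{\rm op}\le m\|\hat\Gamma_L-\Gamma_W\|_\infty+|\hat\sigma^2-\sigma^2|\to0 .$$
So $B=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ satisfies $\|B-\mathrm{Id}\|_{\rm op}\to0$, uniformly in $\mathbf T$. Put
$$\mathbf u=\Sigma^{-1/2}(\boldsymbol\mu_k-\hat{\boldsymbol\mu}_k),\qquad\mathbf v=\Sigma^{-1/2}(\boldsymbol\mu_k-\hat{\boldsymbol\mu}_{k'}),\qquad D^2=8F_m(\mu_k-\mu_{k'}).$$
By A.4, $\|\mathbf u\|=o(1)$ and $\|\mathbf v\|=D+o(1)$, again uniformly.

Given $\mathbf T$, the vector $\boldsymbol\zeta=\Sigma^{-1/2}(\mathbf Y-\boldsymbol\mu_k)$ is standard normal, and
$$R_{k'}-R_k=2\boldsymbol\zeta^\top B(\mathbf v-\mathbf u)+\mathbf v^\top B\mathbf v-\mathbf u^\top B\mathbf u .$$
Uniformly over designs with $D\ge1$, this normal variable has mean $\{1+o(1)\}D^2$ and standard deviation $\{2+o(1)\}D$.

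Fix $\varepsilon\in(0,1)$. For $m$ and $D$ beyond fixed thresholds, $P(R_{k'}-R_k\le C_0\mid\mathbf T,\kappa=k)\le e^{-(1-\varepsilon)D^2/8}$. After multiplying by a constant, the bound holds for all $D$. Jensen's inequality and Lemma B.1 now give, for large $m$,
$$\hat e_m\le C\sum_{k\ne k'}\big\{E\,e^{-F_m(\mu_k-\mu_{k'})}\big\}^{1-\varepsilon}\le C'e^{-(1-\varepsilon)^2V_m^*}.$$
Since $V_m^*\to\infty$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 4.2

Choose $t_0\in(0,1)$ with $\beta(t_0)\ne0$, and put $\ell=m^{-1/3}$. Consider the event that $T_1\in[t_0-\ell,t_0]$ and no observation falls in $(t_0,t_0+\ell)$. For large $m$, its probability is at least
$$C^{-1}\ell\,(1-C\ell)^{m-1}\ge\exp(-C'm^{2/3}).$$

On this event, the last observation time $T_j\le t_0$ has $v_j\ge\ell/2$ and $|\beta(T_j)|\ge|\beta(t_0)|/2$. Given $\mathbf T$ and the label, the statistic $\sum_jv_j\beta(T_j)Y_j$ is normal. Its mean is bounded because $\sum_jv_j=1$, and its standard deviation is at least $\sigma|\beta(t_0)|\ell/4$. It therefore falls on the wrong side of the fixed decision threshold with probability at least $\Phi(-C/\ell)\ge\exp(-C'm^{2/3})$. Multiplying the two probabilities proves the first assertion.

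Finally, $\beta$ is bounded, annihilates $\mathcal S_W$, and does not annihilate $\mu_1-\mu_2$. So $\mu_1-\mu_2\notin\mathcal S_W^{(1)}$, and Theorem 3.3 gives $m^{-2/3}\log e_m\to-\infty$. ∎
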